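# Minimax Estimation of the Hadamard Product of Correlation and Partial Correlation Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract—The Hadamard graph joins two variables when they are both marginally and conditionally dependent. Ashurbekova, Achard and Forbes estimate its weight matrix $\mathcal H=R\circ\Gamma$ by thresholding, with operator norm rate $c_2(\log p/n)^{(1-q_2)/2}$ under sparsity. We show that sparsity is unnecessary when $p\le\theta n$ for a fixed $\theta<1$. If $\|R\|\le a$, $\|\Gamma\|\le b$ and $s=\min(a,b)$, the minimax rate is $\sqrt{ab/n}+s\sqrt{\log(ep/s)/n}$. A closed-form estimator with no tuning parameter attains it, with no assumption on the condition number. For larger $p$ and well-conditioned models with $\ell_q$-sparse rows of radius $c$, we obtain the rate $\sqrt{\log p/n}+c(\log p/n)^{1-q/2}$ and prove it optimal for $p\ge n^3$.**

**Index Terms—structure learning, Hadamard product, partial correlation, bias correction, minimax rate, random matrices**

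## I. Introduction

Dependence between variables is usually summarized by a graph of correlations or a graph of partial correlations. The first links variables that have a common cause, and the second links variables that have a common effect. Motivated by brain connectivity, Ashurbekova, Achard and Forbes [1] proposed to keep only the edges present in both.

Suppose that we observe $n$ independent copies of $Y\sim N_p(0,\Sigma)$, where $p\ge2$, and let $\Theta=\Sigma^{-1}$. An unknown mean only replaces $n$ by $n-1$. Write $\operatorname{cor}(M)_{ij}=M_{ij}/\sqrt{M_{ii}M_{jj}}$ and set

$$R=\operatorname{cor}(\Sigma),\qquad \Gamma=\operatorname{cor}(\Theta),\qquad \mathcal H=(h_{ij})=R\circ\Gamma .$$

The *Hadamard graph* is the support of $\mathcal H$. Partial correlations are often defined with the opposite sign off the diagonal, which changes none of the errors below.

Let $\mathcal U(q,c)$, $0\le q<1$, be the class of correlation matrices with $\max_i\sum_j|M_{ij}|^q\le c$, where $0^0=0$. Throughout, $\|\cdot\|$ is the operator norm and $\lambda=\sqrt{\log p/n}$.

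In [1] it is assumed that $R\in\mathcal U(q_0,c_0)$, that $\Gamma\in\mathcal U(q_1,c_1)$, and that the sample covariance matrix $S$ is invertible. Theorem 1 there states that soft thresholding of the plug-in matrix $\widehat{\mathcal H}=\widehat R\circ\widehat\Gamma$ at level $\tau=M'\lambda$, with $M'$ large, achieves

$$\|T_\tau(\widehat{\mathcal H})-\mathcal H\|=O_P\big(c_2\lambda^{1-q_2}\big),\qquad q_2=\tfrac12\min(q_0,q_1),\quad c_2=\max(c_0,c_1).\tag{1}$$

We improve (1) in two regimes.

- **For $p\le\theta n$**, Theorem 1 gives the minimax rate in terms of $\|R\|$ and $\|\Gamma\|$ alone. Under the assumptions of [1] it is $O(c_2\lambda)$, whatever the exponents. When the two norms are bounded it is $O(\lambda)$, even if $R$ and $\Gamma$ are dense and $p$ is proportional to $n$.
- **For larger $p$**, Theorem 2 gives the rate $\lambda+c\lambda^{2-q}$ when $R,\Gamma\in\mathcal U(q,c)$ and $\Sigma$ is well conditioned. Sparsity enters only through a second-order term.

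Section II reviews related results, and Section III defines the estimator. Sections IV and V treat the two regimes. Section VI gives examples on which thresholding is strictly worse.

## II. Prior work

The bound (1) adapts the analysis of thresholded covariance matrices in [5], [20]. We know of no later improvement of it, and of no minimax lower bound for $\mathcal H$. For a sparse covariance or precision matrix taken alone, the order $c\lambda^{1-q}$ is optimal under standard conditions [8], [9].

Entrywise bounds, such as those of Ren, Sun, Zhang and Zhou [19], provide a stronger benchmark than (1). Suppose that $R,\Gamma\in\mathcal U(q,c)$ and that all their entries are estimated within $O(\lambda)$. One can threshold the two factors separately, a variant simulated in [1]. Summing the errors along rows gives $O(c\lambda)$, and Cauchy–Schwarz gives $O(\sqrt{c\lambda^{2-q}})$ for well-conditioned $\Sigma$. These bounds still need sparsity. In the well-conditioned case our rates are $\lambda$ and $\lambda+c\lambda^{2-q}$. For $p>n$ some structural assumption is to be expected, since Lu [15] shows that even one coefficient of a dense regression then loses the parametric rate.

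The closest probabilistic results concern $M\circ S$ for a deterministic mask $M$ [10], [14]. In our problem the mask is $S^{-1}$, which depends on the same sample and creates a large bias. General inequalities that move logarithmic factors to a secondary term are developed in [2], [3]. We need the sharper logarithm $\log(ep/s)$ and argue directly. We combine the comparison of trace moments of Bandeira and van Handel [4] with the operator representation of graph sums of Mingo and Speicher [16].

Section V uses CLIME [7] and a one-step correction in the spirit of [13]. Its lower bound adapts the construction of [19].

## III. Debiased Hadamard structure learning

We have $\mathcal H=\operatorname{cor}(\Phi)$, where $\Phi=\Sigma\circ\Theta$ is known in control theory as the relative gain array [6]. Let $J$ be the matrix of ones. For $n>p$ define

$$\widetilde\Phi=\frac{(n-p-1)\,S\circ S^{-1}+J+I}{n},\qquad \widetilde{\mathcal H}=\operatorname{cor}(\widetilde\Phi).\tag{2}$$

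We use Schur's inequalities throughout:

$$A,B\succeq0\quad\Longrightarrow\quad A\circ B\succeq0,\qquad \|A\circ B\|\le\|A\|\max_iB_{ii}.\tag{3}$$

In particular, $\widetilde{\mathcal H}$ is a correlation matrix. The correction $J/n$ is negligible entry by entry, but its operator norm is $p/n$.

**Proposition 1.** *If $n\ge p+2$, then $\mathbb E\widetilde\Phi=\Phi$.*

*Proof.* We use a standard invariance argument for Wishart moments (cf. [11]). Write $S=\Sigma^{1/2}W\Sigma^{1/2}$. The law of $W$ is orthogonally invariant, so there are $\alpha,\beta$ with

$$\mathbb E[(x^TWx')(y^TW^{-1}y')]=\alpha\langle x,x'\rangle\langle y,y'\rangle+\beta\big(\langle x,y\rangle\langle x',y'\rangle+\langle x,y'\rangle\langle x',y\rangle\big).$$

The identity $\operatorname{tr}(WW^{-1})=p$ gives $\alpha+(p+1)\beta=1$. Next, $n\operatorname{tr}W\sim\chi^2_{np}$ is independent of $W/\operatorname{tr}W$, and $\mathbb E\operatorname{tr}(nW)^{-1}=p/(n-p-1)$. Therefore

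$$p^2\alpha+2p\beta=\mathbb E[\operatorname{tr}W\operatorname{tr}W^{-1}]=\frac{p(np-2)}{n-p-1}.$$

The unique solution is $\alpha=n/(n-p-1)$, $\beta=-1/(n-p-1)$. Take for $x,x'$ the columns $i,j$ of $\Sigma^{1/2}$, and for $y,y'$ those of $\Sigma^{-1/2}$. This gives $\mathbb E[S\circ S^{-1}]=\alpha\Phi+\beta(J+I)$. ∎

## IV. Estimation without sparsity

Fix $\theta\in(0,1)$ and assume $p\le\theta n$. In this section $C$ denotes positive constants that depend only on $\theta$. For $1\le a,b\le p$, let

$$\mathcal C(a,b)=\{\Sigma\succ0:\ \|R\|\le a,\ \|\Gamma\|\le b\},\qquad s=\min(a,b).$$

Matrices in $\mathcal U(q,c)$ have absolute row sums at most $c$, hence norm at most $c$. The model of [1] is therefore contained in $\mathcal C(c_0,c_1)$.

### A. Moment bounds

**Lemma 1.** *Consider a multigraph with linearly ordered vertices. Each edge $e$ carries an $r\times r$ matrix $M^e\succeq0$ with diagonal entries at most one. Let $M_x^-$ and $M_x^+$ be the Hadamard products of the matrices on the edges joining $x$ to earlier and to later vertices, respectively. An empty product equals $J$. Then*

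$$\Big|\sum_{(i_x)}\ \prod_{e=xy}M^e_{i_xi_y}\Big|\le\prod_x\big(\|M_x^-\|\,\|M_x^+\|\big)^{1/2},$$

*where each $i_x$ ranges over $\{1,\dots,r\}$.*

*Proof.* Write $M^e_{ij}=\langle w_i^e,w_j^e\rangle$. Let $P_x^\pm$ have $i$th column $\bigotimes_e w_i^e$, taken over the edges that define $M_x^\pm$. An empty tensor product is the scalar one. Then $(P_x^\pm)^TP_x^\pm=M_x^\pm$. The loops at $x$ contribute a diagonal matrix $D_x$ of norm at most one.

Start from the scalar one and visit the vertices in order. At $x$, apply $P_x^+D_x(P_x^-)^T$ to the tensor factors of the edges arriving at $x$, and the identity to the other factors. The final scalar is the sum in question, so it is bounded by the product of the operator norms. ∎

For a random symmetric matrix $X$, put $[X]_k=(\mathbb E\operatorname{tr}X^{2k})^{1/2k}$. Let $G$ denote a centered symmetric Gaussian matrix with $\mathbb EG_{ij}G_{lm}=\delta_{il}\delta_{jm}+\delta_{im}\delta_{jl}$. For $B=V^TV$, put $G_B=V^TGV$.

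**Proposition 2.** *Let $A,B\succeq0$ be $r\times r$ matrices with diagonal entries at most one, $\|A\|\le a$ and $\|B\|\le b$. For every integer $k\ge2$,*

$$[A\circ G_B]_k\le C(r/s)^{1/2k}\big(\sqrt{as}+s\sqrt k\big),$$

*where $C$ is a numerical constant.*

*Proof.* Expand the trace along a cycle with $2k$ vertices, whose edges we call $A$-edges. Wick's formula gives $\mathbb E\operatorname{tr}(A\circ G_B)^{2k}=\sum_\pi\sigma_\pi$. Here $\pi$ pairs the $A$-edges and chooses, for each pair, one of the two bijections between their endpoints. If $xy$ is paired with $x'y'$ through $x\mapsto x'$ and $y\mapsto y'$, we add two $B$-edges $xx'$ and $yy'$, called *twins*. The term $\sigma_\pi$ is the sum in Lemma 1 for the resulting multigraph.

Every vertex has $B$-degree two. The $B$-edges thus form $f=f(\pi)$ disjoint cycles, where lengths one and two are allowed. We claim that

$$|\sigma_\pi|\le r\,s^{2k-1}(a/s)^{f-1}.\tag{4}$$

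By (3), each of the $4k$ matrices $M_x^\pm$ has norm at most $a$ if it contains a factor $A$, and at most $b$ if it contains a factor $B$. Its norm is always at most $r$.

If $a\le b$, order the vertices along the $A$-cycle. All but two of the matrices contain $A$, which proves (4).

Now let $b<a$. Call two $B$-cycles adjacent if they contain twin edges. This adjacency graph is connected, because the $A$-cycle is connected. A loop has at most one neighbor in it. Since $2k\ge4$, some $B$-cycle is therefore not a loop. Choose a spanning tree rooted at such a cycle, and list the vertices of the root in cyclic order.

Insert the other cycles into this list, parents before children. A parent is the root or has at least two neighbors, so it is not a loop. Suppose that a child is attached through the twins $xx'$, in the parent, and $yy'$, in the child. Then $x\ne x'$, and we choose the names so that $x<x'$. Removing $yy'$ from the child leaves a path from $y$ to $y'$, possibly a single vertex. Insert this path immediately after $x$. Then $x<y\le y'<x'$, and later insertions preserve these relations.

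In each $B$-cycle, every vertex except the first now has a $B$-edge to an earlier vertex. Every vertex except the last has one to a later vertex. So $4k-2f$ of the norms are at most $b$. For each cycle other than the root, the $A$-edges $xy$ and $x'y'$ show that $\|M_y^-\|,\|M_{y'}^+\|\le a$. The two remaining norms are at most $r$. Lemma 1 gives $|\sigma_\pi|\le ra^{f-1}b^{2k-f}$, which is (4).

Finally, let $G$ have size $d=\lceil a/s\rceil$. The same Wick expansion, the bound $\mathbb E\|G\|\le2\sqrt d$ and Gaussian concentration give

$$\sum_\pi d^{f(\pi)-1}=d^{-1}\mathbb E\operatorname{tr}G^{2k}\le\mathbb E\|G\|^{2k}\le\big(C(\sqrt d+\sqrt k)\big)^{2k}.$$

Summing (4) over $\pi$ completes the proof. ∎

Two classical facts transfer this bound to Wishart matrices. The first is the Maurey–Pisier inequality [17, Thm. 2.2]. If $Z,Z'$ are independent standard Gaussian arrays, and $F$ is a smooth integrable function with symmetric matrix values, then

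$$[F(Z)-\mathbb EF(Z)]_k\le\tfrac\pi2[\dot F]_k,\tag{5}$$

where $\dot F$ is the derivative of $F$ at $Z$ in the direction $Z'$. The second is *Gaussian comparison*: enlarging the covariance of a centered Gaussian vector cannot decrease the expectation of a convex function of it.

**Proposition 3.** *Let $W=Z^TZ/n$, where $Z$ is an $n\times p$ standard Gaussian matrix. Let $U,V$ be $p\times r$ matrices with unit columns, $\|U\|^2\le a$ and $\|V\|^2\le b$. Put $F=(U^TWU)\circ(V^TW^{-1}V)$. For integers $2\le k\le(n-p)/28$,*

$$[F-\mathbb EF]_k\le C(r/s)^{1/2k}\,\frac{\sqrt{ab}+s\sqrt k}{\sqrt n}.$$

*Proof.* Let $K=\max(\|W\|,\|W^{-1}\|)\ge1$. For $x\ge1$, Gaussian concentration and [12, Prop. A.3] give

$$P(\|Z\|\ge2\sqrt n+x)\le e^{-x^2/2},\qquad P\Big(\|W^{-1}\|\ge\frac{e^2x}{(1-\theta)^2}\Big)\le x^{-(n-p+1)/2}.$$

Hence $\mathbb EK^{7k}\le C^k$.

First replace $W^{-1}$ by $Q=(W+\eta I)^{-1}$, $\eta>0$, so that $F$ is smooth. With $\dot W=(Z^TZ'+Z'^TZ)/n$,

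$$\dot F=(V^TQV)\circ(U^T\dot WU)-(U^TWU)\circ(V^TQ\dot WQV).$$

Condition on $Z$. For symmetric $M$, the variable $\operatorname{tr}(M\dot W)$ is centered Gaussian with variance $4\|ZM\|_F^2/n^2\le4K\|M\|_F^2/n$. The variance of $\operatorname{tr}(MG)$ is $2\|M\|_F^2$. So the covariances of $\dot W$ and $Q\dot WQ$ are both dominated by that of $\sqrt{2K^5/n}\,G$.

The masks $V^TQV/K$ and $U^TWU/K$ are positive semidefinite with diagonal entries at most one. Their norms are at most $b$ and $a$. Gaussian comparison and Proposition 2 bound the conditional value of $[\dot F]_k$ by

$$CK^{7/2}(r/s)^{1/2k}(\sqrt{ab}+s\sqrt k)/\sqrt n .$$

Integrate its $2k$th power over $Z$ and apply (5). Then let $\eta\to0$ by dominated convergence. ∎

### B. The minimax rate

Define

$$\psi_t(a,b)=\sqrt{\frac{ab}n}+s\sqrt{\frac{\log(ep/s)+t}{n}}.$$

**Theorem 1.** *Let $2\le p\le\theta n$.*

*(i) For $1\le a,b\le p$, $\Sigma\in\mathcal C(a,b)$ and $0\le t\le n/C$,*

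$$P\big(\|\widetilde{\mathcal H}-\mathcal H\|>C\psi_t(a,b)\big)\le2e^{-t},\qquad \mathbb E\|\widetilde{\mathcal H}-\mathcal H\|\le C\psi_0(a,b).$$

*(ii) For $2\le a,b\le p$, every estimator $\mathcal H^*$ satisfies*

$$\sup_{\Sigma\in\mathcal C(a,b)}\mathbb E\|\mathcal H^*-\mathcal H\|\ge\psi_0(a,b)/C.$$

*Proof of (i).* The error is always at most $p$, so we may assume that $n$ exceeds a constant depending on $\theta$.

Let $U$ and $V$ consist of the normalized columns of $\Sigma^{1/2}$ and $\Sigma^{-1/2}$. Then $U^TU=R$, $V^TV=\Gamma$, and the matrix in Proposition 3 is $F_{ij}=S_{ij}(S^{-1})_{ij}/\sqrt{\Phi_{ii}\Phi_{jj}}$. By Proposition 1,

$$\widetilde{\mathcal H}=\operatorname{cor}(\mathcal H+N),\qquad N=\frac{n-p-1}{n}(F-\mathbb EF).$$

Proposition 3 with $r=a=b=1$ gives

$$(\mathbb EN_{ii}^{2k})^{1/2k}\le C\sqrt{k/n}.\tag{6}$$

Taking $k$ to be a small multiple of $n$ shows that the event $\mathcal E=\{\max_i|N_{ii}|\le1/2\}$ has probability at least $1-e^{-n/C}$.

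On $\mathcal E$, put $D=\operatorname{diag}((1+N_{ii})^{-1/2})$ and $\Lambda=D-I$. Then $\|D\|\le\sqrt2$ and $|\Lambda_{ii}|\le|N_{ii}|$, so

$$\|\operatorname{cor}(\mathcal H+N)-\mathcal H\|=\|DND+\Lambda\mathcal HD+\mathcal H\Lambda\|\le2\|N\|+3\|\Lambda\mathcal H\|.\tag{7}$$

By (3), $\|\mathcal H\|\le s$. For a unit vector $x$, the weights $\omega_i=(\mathcal H^{1/2}x)_i^2$ satisfy $\omega_i\le1$ and $\sum_i\omega_i\le s$. Hölder's inequality gives $\sum_i\Lambda_{ii}^2\omega_i\le s^{1-1/k}(\sum_iN_{ii}^{2k})^{1/k}$. Thus

$$\|\Lambda\mathcal H\|\le\sqrt s\,\|\Lambda\mathcal H^{1/2}\|\le s\Big(\frac1s\sum_iN_{ii}^{2k}\Big)^{1/2k}.$$

Combining this with (6), (7) and Proposition 3 gives

$$\big(\mathbb E\|\widetilde{\mathcal H}-\mathcal H\|^{2k}\mathbb 1_{\mathcal E}\big)^{1/2k}\le C(p/s)^{1/2k}(\sqrt{ab}+s\sqrt k)/\sqrt n.$$

Choose $k=\lceil\log(ep/s)+t\rceil+1$. Markov's inequality gives the tail bound. For the expectation, take $t=0$ and note that $\mathcal E^c$ contributes at most $pe^{-n/C}$.

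*Proof of (ii).* We use the following consequence of [21, Thms. 2.2 and 2.5]. Suppose that laws $P_0,\dots,P_L$, $L\ge1$, have targets at pairwise distance at least $2\Delta$, and that $\mathrm{KL}(P_l,P_0)\le\log(1+L)/20$ for all $l$. Then every estimator, under one of these laws, has error at least $\Delta$ with probability bounded below by a positive numerical constant. All covariance matrices below are padded with an identity block to reach size $p$.

*First family.* Let $m=\lfloor s/2\rfloor$, $u=(\mathbf 1_m,\mathbf 1_m)/\sqrt{2m}$ and $v=(\mathbf 1_m,-\mathbf 1_m)/\sqrt{2m}$. Put

$$\Sigma(x)=I+(x-1)uu^T+(x^{-1}-1)vv^T.$$

Its inverse is $\Sigma(1/x)$. For $i\le m<j\le 2m$ we therefore have $h_{ij}=-\rho(x)^2$, where

$$\rho(x)=\frac{x-x^{-1}}{2m-2+x+x^{-1}},\qquad x\rho'(x)=\frac{(2m-2)(x+x^{-1})+4}{(2m-2+x+x^{-1})^2}.$$

On $[2m,4m]$ these quantities are at least $1/4$ and $1/12$, respectively.

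Let $L=\lfloor p/(2m)\rfloor$ and $\varepsilon^2=\log(1+L)/(20n)$, so that $e^\varepsilon\le2$. Under $P_0$ the covariance has $L$ diagonal blocks $\Sigma(2m)$. Under $P_l$ the $l$th block is replaced by $\Sigma(2me^\varepsilon)$. Each row of $R$ and $\Gamma$ has at most $s$ nonzero entries, so these models belong to $\mathcal C(a,b)$.

The divergences equal $n(\cosh\varepsilon-1)\le n\varepsilon^2$. The difference of any two targets contains a constant $m\times m$ submatrix with entries of modulus at least $\varepsilon/24$, so its norm is at least $m\varepsilon/24$. This gives the lower bound $s\sqrt{\log(ep/s)/n}/C$, and proves (ii) if $\max(a,b)<16s$.

*Second family.* Suppose that $a\ge16b$. Let $m=\lfloor b/2\rfloor$, $d=\lfloor a/4\rfloor\ge8$, $\ell=2m+2d\le a$ and $\delta^2=1/(4000n)$. For $\zeta\in\{\pm1\}^d$ put

$$u=\mathbf 1_\ell/\sqrt\ell,\qquad w=\big(\tfrac14\mathbf 1_m,-\tfrac14\mathbf 1_m,\delta\zeta,-\delta\zeta\big),\qquad \nu=1+\|w\|_2^2\le1+b/4.$$

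Since $w\perp u$, the matrices

$$\Sigma_\zeta=I+(\ell-1)uu^T-ww^T/\nu,\qquad \Theta_\zeta=I-(1-1/\ell)uu^T+ww^T$$

are inverse to each other. Their diagonal entries do not depend on $\zeta$ and lie in $[3/4,2]$. Hence $\|R\|\le\ell\le a$ and $\|\Gamma\|\le4\nu/3\le b$.

For $i\le m$ and $j=2m+l$ with $1\le l\le d$, put $z=\delta\zeta_l/4$. Then

$$\Phi_{ij}=\Big(\frac{\ell-1}{\ell}-\frac z\nu\Big)\Big(z-\frac{\ell-1}{\ell^2}\Big).$$

Flipping $\zeta_l$ changes this number by at least $\delta/4$, and so changes $h_{ij}$ by at least $\delta/16$. The change is the same for all $i\le m$. The Varshamov–Gilbert lemma provides more than $2^{d/8}$ sign vectors at pairwise Hamming distance at least $d/8$. Their targets are thus separated by at least $(\delta/16)\sqrt{md/8}\ge\sqrt{ab/n}/C$.

For two sign vectors, the sum of the two divergences is

$$\frac n2\operatorname{tr}[(\Theta_\zeta-\Theta_{\zeta'})(\Sigma_{\zeta'}-\Sigma_\zeta)]=\frac n{2\nu}\|ww^T-w'w'^T\|_F^2\le2n\|w-w'\|_2^2\le16nd\delta^2.$$

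This is less than $\log(2^{d/8})/20$, so the testing bound applies.

If $b\ge16a$, exchange $a$ with $b$ and $\Sigma_\zeta$ with $\Theta_\zeta$. Inversion preserves both $\mathcal H$ and the sum of the divergences. ∎

**Corollary 1.** *Let $2\le c\le p\le\theta n$ and $q_0,q_1\in[0,1)$. The minimax risk over $\{R\in\mathcal U(q_0,c),\ \Gamma\in\mathcal U(q_1,c)\}$ is of order $c\sqrt{\log(ep/c)/n}$, and $\widetilde{\mathcal H}$ attains it.*

*Proof.* This class lies in $\mathcal C(c,c)$ and contains the first family with $s=c$. ∎

**Remark 1.** If only $\mathcal H$ is known to be sparse, $\|R\|$ and $\|\Gamma\|$ may be large and thresholding may be preferable. The data can make this choice. Since $K^{-1}\Sigma\preceq S\preceq K\Sigma$, the norms $\|\widehat R\|$ and $\|\widehat\Gamma\|$ are within a factor $K^2$ of $\|R\|$ and $\|\Gamma\|$. For $t\le n/C$ and a large constant $C'$, the radius $\widehat\psi=C'\psi_t(\|\widehat R\|,\|\widehat\Gamma\|)$ therefore satisfies

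$$\|\widetilde{\mathcal H}-\mathcal H\|\le\widehat\psi\le C\psi_t(\|R\|,\|\Gamma\|)$$

with probability at least $1-3e^{-t}$. Return $T_\tau(\widehat{\mathcal H})$ if it is within $2\widehat\psi$ of $\widetilde{\mathcal H}$, and return $\widetilde{\mathcal H}$ otherwise. On that event, the triangle inequality bounds the error by $\min\{\|T_\tau(\widehat{\mathcal H})-\mathcal H\|,\,3\widehat\psi\}$.

## V. Estimation in high dimension

We now allow $S$ to be singular. For $\kappa,c\ge4$ and $0\le q<1$, let

$$\mathcal S(q,c,\kappa)=\{\Sigma:\ \kappa^{-1}I\preceq\Sigma\preceq\kappa I,\ \ R,\Gamma\in\mathcal U(q,c)\}.$$

In this section, constants depend only on $\kappa$. Write $|\cdot|_\infty$ for the largest absolute entry and $\|\cdot\|_{1\to2}$ for the largest Euclidean norm of a column.

Split the sample into two halves with covariance matrices $S_1$ and $S_2$, and fix a large constant $M_0$.

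1. Let $\Sigma^0$ be $S_1$ soft-thresholded at level $M_0\lambda$.
2. Let the $i$th column of $\Theta^0$ minimize $\|x\|_1$ subject to $|S_1x-e_i|_\infty\le M_0\lambda$, as in [7].
3. Let $\bar\Sigma$ and $\bar\Theta$ be nearest points to $\Sigma^0$ and $\Theta^0$, for $\|\cdot\|_{1\to2}$, in the convex set $\{A=A^T:0\preceq A\preceq\kappa I\}$.

The estimator is

$$\check\Phi=S_2\circ\bar\Theta+\bar\Sigma\circ(\bar\Theta-\bar\Theta S_2\bar\Theta),\qquad\check{\mathcal H}=\operatorname{cor}(\check\Phi).$$

We set $\check{\mathcal H}=I$ if any step is undefined.

**Theorem 2.** *There is $C=C(\kappa)$ such that the following hold whenever $c\lambda^{2-q}\le1/C$.*

*(i) For every $\Sigma\in\mathcal S(q,c,\kappa)$, with probability at least $1-1/p$,*

$$\|\check{\mathcal H}-\mathcal H\|\le C(\lambda+c\lambda^{2-q}).$$

*(ii) If $p\ge n^3$, then for every estimator there is $\Sigma\in\mathcal S(q,c,\kappa)$ under which its error is at least $(\lambda+c\lambda^{2-q})/C$ with probability at least $1/C$.*

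*Proof of (i).* Put $\epsilon^2=c\lambda^{2-q}\ge\lambda^2$. Every column $x$ of $\Sigma$ or $\Theta$ has $\sum_j|x_j|^q\le\kappa c$, so

$$\sum_j\min(|x_j|,\lambda)\le\kappa\epsilon^2/\lambda.\tag{8}$$

With probability at least $1-1/(2p)$,

$$\begin{gathered}|S_1-\Sigma|_\infty\le M_0\lambda,\qquad|S_1\Theta-I|_\infty\le M_0\lambda,\\ \|v\|_2^2\le C(v^TS_1v+\lambda^2\|v\|_1^2)\quad\text{for all }v.\end{gathered}\tag{9}$$

The first two bounds follow from Bernstein's inequality. The third follows from [18, Thm. 1]. For a Gaussian sample of size $n_1$, that theorem states that with probability at least $1-Ce^{-n_1/C}$, all $v$ satisfy

$$\|S_1^{1/2}v\|_2\ge\tfrac14\|\Sigma^{1/2}v\|_2-9\sqrt{\max_i\Sigma_{ii}\,\log p/n_1}\,\|v\|_1.$$

Assume (9). Then $|\Sigma^0_{ij}-\Sigma_{ij}|\le\min(|\Sigma_{ij}|,2M_0\lambda)$, and (8) gives $\|\Sigma^0-\Sigma\|_{1\to2}\le C\epsilon$.

Let $x$ and $x+v$ be corresponding columns of $\Theta$ and $\Theta^0$, and let $\mathcal I=\{j:|x_j|>\lambda\}$. Since $x$ is feasible, $\|x+v\|_1\le\|x\|_1$ and $|S_1v|_\infty\le2M_0\lambda$. With (8), this gives

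$$\lambda\|v\|_1\le2\lambda\big(\|v_{\mathcal I}\|_1+\|x_{\mathcal I^c}\|_1\big)\le C(\epsilon\|v\|_2+\epsilon^2),\qquad v^TS_1v\le2M_0\lambda\|v\|_1.$$

By (9), $\|v\|_2^2\le C(\epsilon\|v\|_2+\epsilon^2+\epsilon^2\|v\|_2^2)$. As $\epsilon$ is small, $\|v\|_2\le C\epsilon$. Step 3 at most doubles the errors. Writing $\Delta=\bar\Theta-\Theta$, we obtain $\|\bar\Sigma-\Sigma\|_{1\to2}+\|\Delta\|_{1\to2}\le C\epsilon$.

Expanding the definition of $\check\Phi$ gives the identity

$$\check\Phi-\Phi=\bar\Theta\circ(S_2-\Sigma)-\bar\Sigma\circ\big(\bar\Theta(S_2-\Sigma)\bar\Theta\big)+(\Sigma-\bar\Sigma)\circ\Delta-\bar\Sigma\circ(\Delta\Sigma\Delta).$$

The third term is symmetric, and its absolute row sums are at most $C\epsilon^2$ by Cauchy–Schwarz. The fourth has norm at most $\kappa^2\|\Delta\|_{1\to2}^2\le C\epsilon^2$ by (3).

Condition on $S_1$. Up to sign, each of the first two terms has the form $A\circ(S'-\Sigma')$ with $0\preceq A\preceq\kappa I$. Here $S'$ is the sample covariance of $n_2\asymp n$ Gaussian vectors with covariance $\Sigma'\preceq\kappa^3I$. Let $\mu=\max_i(S'+\Sigma')_{ii}$ and $B=(S'+\Sigma')/\mu$. Given the sample, the derivative $\dot S'$ in (5) satisfies, for symmetric $M$,

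$$\operatorname{Var}\operatorname{tr}(M\dot S')=\frac4{n_2}\operatorname{tr}(MS'M\Sigma')\le\frac{2\mu^2}{n_2}\operatorname{Var}\operatorname{tr}(MG_B).$$

Take $k=\lceil\log p\rceil+1\le n_2$. Chi-square moment bounds give $(\mathbb E\mu^{2k})^{1/2k}\le Cp^{1/2k}\le C$. Apply (5), Gaussian comparison, and Proposition 2 with mask $A/\kappa$, $a=1$ and $b=p$. The result is $[A\circ(S'-\Sigma')]_k\le C\lambda$.

By Markov's inequality, $\|\check\Phi-\Phi\|\le C(\lambda+\epsilon^2)\le1/2$ with total probability at least $1-1/p$. Finally, $\Phi_{ii}\ge1$ and $\|\mathcal H\|\le\kappa^2$. Inequality (7), with $N_{ij}=(\check\Phi-\Phi)_{ij}/\sqrt{\Phi_{ii}\Phi_{jj}}$, completes the proof of (i).

*Proof of (ii).* The first family in Theorem 1, with $m=1$, lies in $\mathcal S(q,c,\kappa)$. It remains valid for $p>n$ because $\lambda$ is small, and it gives the term $\lambda$. We may thus assume $c\lambda^{2-q}\ge\lambda$. Then $m=\lfloor c\lambda^{-q}/8\rfloor$ satisfies $1\le m\le n$ and $m\lambda^2\asymp c\lambda^{2-q}$.

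Let $\beta$ have $m$ entries equal to $\lambda/3$, placed uniformly at random in $\{3,\dots,p\}$, and zeros elsewhere. Then $\|\beta\|_2^2\le1/4$. With $g=e_2/2+\beta$, put

$$\Sigma_\beta=I+e_1g^T+ge_1^T,\qquad\text{so that}\qquad\Theta_\beta=I-e_1e_1^T+\frac{(e_1-g)(e_1-g)^T}{3/4-\|\beta\|_2^2}.$$

The spectrum of $\Sigma_\beta$ lies in $[1/4,4]$. Each row of $R$ and $\Gamma$ has at most $m+2$ nonzero entries, and at most two of them exceed $\lambda$ in modulus. Since $2+m\lambda^q\le c$, these models belong to the class. So does $\Sigma_0$, obtained with $\beta=0$. Moreover,

$$h_{12}=-\tfrac14(1-\|\beta\|_2^2)^{-1/2},$$

which differs from its value under $\Sigma_0$ by at least $\|\beta\|_2^2/8=m\lambda^2/72$.

Let $f_\beta$ be the density of the sample, and let $O$ be the size of the intersection of the supports of $\beta$ and $\beta'$. Gaussian integration gives

$$\int\frac{f_\beta f_{\beta'}}{f_0}=\det\big(I-\Theta_0(\Sigma_\beta-\Sigma_0)\Theta_0(\Sigma_{\beta'}-\Sigma_0)\big)^{-n/2}=\big(1-\tfrac43\langle\beta,\beta'\rangle\big)^{-n}\le p^{2O/9}.$$

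For independent $\beta,\beta'$, the variable $O$ is hypergeometric. Its exponential moments are at most the binomial ones, so

$$\mathbb Ep^{2O/9}\le\exp\Big(\frac{m^2p^{2/9}}{p-2}\Big)\le\exp\Big(\frac{p^{8/9}}{p-2}\Big)\le2.$$

The last step holds because the smallness of $\lambda$ forces $n$, and hence $p$, to be large. The mixture of the $f_\beta$ is therefore within total variation distance $1/2$ of $f_0$. Under one of these models, any estimator of $h_{12}$ errs by at least $m\lambda^2/144$ with probability at least $1/4$. ∎

## VI. Illustration on synthetic examples

Two explicit examples show that a sharper analysis of $T_\tau(\widehat{\mathcal H})$ could not give our rates. Let $p=\lfloor n/2\rfloor\to\infty$. Sample partial correlations are distributed as sample correlations based on $n-p+2$ observations. For large $M'$, all entries of $\widehat R$, $\widehat\Gamma$ and $\widehat{\mathcal H}$ are therefore within $\tau/2$ of their targets, with probability tending to one. We work on this event.

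When $m$ is a power of five, Paley's construction gives a symmetric matrix $P$ of order $m+1$ with zero diagonal, other entries $\pm1$, and $P^2=mI$. For $m\rho^2<1$, use the following blocks, padded with an identity:

$$R=I+\rho P,\qquad\Gamma=I-\rho P,\qquad\mathcal H=I-\rho^2(J-I).$$

If $\rho^2\le\tau/2$, thresholding erases every off-diagonal entry of $\widehat{\mathcal H}$, and its error is exactly $m\rho^2$.

**Model 1 (sparse).** Fix $q\in(0,1)$ and $c\ge2$. Take $\rho^2=\tau/2$ and the largest admissible $m$ with $1+m\rho^q\le c$. Then $R,\Gamma\in\mathcal U(q,c)$. Thresholding has error of order $\lambda^{1-q/2}$, which is the rate in (1). The risk of $\widetilde{\mathcal H}$ is $O(\lambda)$.

**Model 2 (dense).** Take the largest admissible $m<p$ and $\rho^2=1/(4m)$. Thresholding has error $1/4$. So does separate thresholding of the two factors, because $\rho=o(\tau)$. Since $\|R\|=\|\Gamma\|=3/2$, the risk of $\widetilde{\mathcal H}$ is again $O(\lambda)$.

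## VII. Conclusion

For $p\le\theta n$, the minimax rate for the Hadamard matrix is governed by the two norms $\|R\|$ and $\|\Gamma\|$, and the explicit correction (2) attains it without sparsity or tuning. For larger $p$ and well-conditioned covariance matrices, sparsity affects only a second-order term.

These results concern the operator norm for Gaussian data. The estimators are not sparse, so selecting edges still requires a threshold. We have not determined the optimal rate for $\theta n<p<n^3$, or for $p>\theta n$ without a bound on the condition number.
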